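# On Wide Layers, Randomly Initialized LoRA Reaches the Best Low-Rank Approximation of Every Target at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) starts with one factor equal to zero and the other random. Many initialization methods rest on the concern that this start leads to a poor low-rank solution. We resolve this concern for wide layers in matrix factorization, the model in which it was raised. For every target matrix and every initialization scale, gradient descent and gradient flow converge exponentially to a best rank-$r$ approximation with high probability. The target may have any rank and repeated singular values. Gaussian initialization requires a layer width $a\gtrsim r^6\log^2a$, and orthogonal initialization requires no width condition. We show that the entire trajectory stays close to an explicit randomized subspace iteration. We also prove a rate that involves no spectral gap, and we show that on spiked targets the delay caused by a random start is $\frac{\log a}{2g}+O(1)$ for an explicit gap $g$.

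## 1 Introduction

Large pretrained models are usually adapted to new tasks by training a small number of added parameters. The most common method is LoRA [1], which adds a rank-$r$ product $BA^\top$ to a frozen weight matrix. Training begins with $B=0$ and a random $A$.

A random $A$ is nearly orthogonal to the directions that the task needs. Many methods therefore choose the initial directions from the pretrained weights or from data [2, 3, 4]. Chen et al. [5] give a theoretical case for doing so, in matrix factorization with a high-rank target and an initialization that is not small. They show that freezing $A$ yields only a random rank-$r$ approximation, and that certain exceptional starts fail even when both factors are trained. They also show that a "wise" start at the top singular vectors of the target succeeds. From the short-time similarity of the frozen and unfrozen dynamics, they argue that classic LoRA is likely to give suboptimal results too. Their remedy is High-Rank Preheating (HRP).

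This leaves the central question open. *Does ordinary LoRA, from its ordinary initialization, reach the best rank-$r$ approximation, and how long does it take?* Theorems about almost every initial point do not apply, because $\{B=0\}$ is a null set. Small-initialization theorems do not apply either, because the columns of the default $A$ have norm of order one.

We answer the question for wide layers under Gaussian initialization, and for all layers under orthogonal initialization. There are three results.

1. **The trajectory.** LoRA stays close for all time to a closed-form randomized subspace iteration (Theorem 1). The required width does not depend on the target or on the initialization scale.

2. **Global convergence.** LoRA converges exponentially to a best rank-$r$ approximation of every target. It also obeys an $O(1/t)$ bound that involves no gap and is polylogarithmic in the width (Theorem 2). Both bounds hold for gradient descent with a step size that does not depend on the gap.

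3. **The value of initialization.** On spiked targets, we determine the time that the wise initialization saves, up to an additive constant (Theorem 3).

## 2 Related Work

**Role of initialization.** PiSSA [2], LoRA-GA [3], LoRA-One [4] and HRP [5] build the initial adapter from a singular value decomposition. For a low-rank target update, [4] proves subspace alignment from random initialization and linear convergence from spectral initialization. Xu et al. [6] adapt two layers and show that, for a rank-one update, small random initialization reaches a neighborhood of the optimum. Rushka and Klabjan [7] study our objective. They prove convergence from spectral initialization and report that they know no closed form for the standard one. Kang et al. [8], studying orthogonalized gradients, point out that almost-everywhere theorems miss the LoRA initialization.

**LoRA variations.** Asymmetric LoRA [9] freezes the random factor, and LoRA+ [10] uses two learning rates. Our results cover every positive ratio of learning rates. Castin et al. [11] relate the asymptotic rate near a minimizer to the spectrum of a high-rank target. Our bounds hold from initialization onward.

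**Matrix factorization.** Du et al. [12] and Ye and Du [13] treat targets of rank $r$ with small initialization. Jiang et al. [14] allow any target with a gap. Their initialization is exponentially small in the inverse relative gap, and their guarantee covers a window of iterations. Ward and Kolda [15] use alternating updates and an initialization computed from the target. Large initialization is studied in [16] for the symmetric problem. Conservation of the imbalance $A^\top A-B^\top B$ [12] gives global rates when the factors can represent every matrix [17, 18], which excludes the LoRA bottleneck.

The closest ideas come from exact solutions. When the imbalance is exactly a multiple of the identity, gradient flow reduces to a matrix Riccati equation [19, 20, 21]. Such equations have a classical link to subspace iteration [22]. Our reference trajectory is a solution of this kind, and we do not claim that solvability as new. Gaussian initialization with $r\ge2$ destroys the structure, and so does a positive step size. Our contribution is to prove that the solution nevertheless governs the dynamics, uniformly over time, targets and scales.

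## 3 Theory: How Much Initialization Matters

### 3.1 Framework

Let $M\in\mathbb R^{b\times a}$ be the target update. Its singular values are $\sigma_1\ge\dots\ge\sigma_a\ge0$, padded with zeros if $b<a$. For $r\le\min(a,b)$, $A\in\mathbb R^{a\times r}$ and $B\in\mathbb R^{b\times r}$, put

$$X=BA^\top,\qquad \mathcal L=\tfrac12\|X-M\|_F^2,\qquad \mathcal L^*=\tfrac12\sum_{i>r}\sigma_i^2 .$$

By the Eckart–Young theorem, $\mathcal L^*$ is the minimum of $\mathcal L$. Gradient descent with step $\eta$ is

$$A_{t+\eta}=A_t-\eta(X_t-M)^\top B_t,\qquad B_{t+\eta}=B_t-\eta(X_t-M)A_t\qquad(t=0,\eta,2\eta,\dots).$$

We interpolate the factors linearly between steps. The case $\eta=0$ denotes gradient flow.

Let $G\in\mathbb R^{a\times r}$ have independent standard normal entries, and let $\lambda>0$ be any scale. We take $B_0=0$ and

$$A_0=\sqrt{\lambda/a}\;G\quad\text{(Gaussian)}\qquad\text{or}\qquad A_0=\sqrt\lambda\;G(G^\top G)^{-1/2}\quad\text{(orthogonal)}.$$

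Kaiming normal initialization has $\lambda$ of order one. The scheme with $A_0=0$ follows by transposition. A multiplier $\alpha/r$ and unequal rates $\eta_A,\eta_B>0$ are absorbed by rescaling the factors. This gives $\eta=\frac\alpha r\sqrt{\eta_A\eta_B}$ and multiplies $\lambda$ by $\frac\alpha r\sqrt{\eta_B/\eta_A}$.

Throughout, $\|\cdot\|$ is the operator norm, $C$ denotes absolute constants, and

$$\ell=\log(3a),\qquad \kappa=1+\sigma_1/\lambda .$$

For a failure probability $p\in(0,\frac12]$ and an accuracy $\varepsilon\in(0,1]$, our only assumptions are

$$0\le\eta\le\frac{\varepsilon p^3}{C_*r^4\ell}\cdot\frac{\lambda}{(\lambda+\sigma_1)^2},\qquad\text{and, in the Gaussian case,}\qquad a\ge \frac{C_*r^6\ell^2}{p^5\varepsilon^2},\tag{1}$$

where $C_*$ is a sufficiently large absolute constant.

### 3.2 Random initialization leads to the optimum

**LoRA performs subspace iteration.** Write $M=U_M\operatorname{diag}(\sigma_i)V_M^\top$, where $V_M$ is an orthogonal $a\times a$ matrix and $U_M$ is padded with zero columns if $b<a$. Define scalar functions by

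$$\varphi_i'=\sigma_i\psi_i,\qquad \psi_i'=\sigma_i\varphi_i-\lambda\psi_i,\qquad \varphi_i(0)=1,\quad\psi_i(0)=0 .$$

The function $\varphi_i$ lies between $e^{m_it-1}$ and $e^{m_it}$, where

$$m_i=\sqrt{\sigma_i^2+\lambda^2/4}-\lambda/2 .$$

With $\Phi=\operatorname{diag}(\varphi_i(t))$, $\Psi=\operatorname{diag}(\psi_i(t))$ and $\tilde A=V_M^\top A_0$, set

$$\bar X_t=\lambda\,U_M\Psi\tilde A\,\big(\tilde A^\top(\Phi^2-\Psi^2)\tilde A\big)^{-1}\tilde A^\top\Phi V_M^\top .\tag{2}$$

**Theorem 1.** *Let $M$ and $\lambda>0$ be arbitrary, and assume (1). With probability at least $1-p$,*

$$\sup_{t\ge0}\|X_t-\bar X_t\|\le\varepsilon\,\sigma_1 .$$

Appendix A.2 gives the proof. The row space of $\bar X_t$ is obtained by multiplying the component of $A_0$ along the $i$-th singular vector by $\varphi_i(t)$. This is randomized subspace iteration with an exponential filter.

If $\lambda\to\infty$ with $\lambda t$ fixed, (2) tends to $(1-e^{-\lambda t})M$ times the projector onto the range of $A_0$. This is the frozen-factor trajectory computed in [5] for orthogonal initialization. At any finite $\lambda$, the filter eventually takes over.

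**LoRA converges globally.** Define

$$g=\min\Big(\{\lambda+m_r\}\cup\{m_j-m_i:\ j\le r<i,\ \sigma_j>\sigma_i\}\Big).$$

This number is positive for every target. When $\sigma_r>\sigma_{r+1}$,

$$g=m_r-m_{r+1}\ge\frac{\sigma_r^2-\sigma_{r+1}^2}{\lambda+2\sigma_r}.$$

**Theorem 2.** *Let $M$ and $\lambda>0$ be arbitrary, and assume (1) with $\varepsilon=1$. With probability at least $1-p$, the factors converge, $\lim_t X_t$ is a best rank-$r$ approximation of $M$, and for all $t>0$,*

$$\mathcal L_t-\mathcal L^*\le\sigma_1^2\Big(\frac{3a\kappa}{p}\Big)^{C}e^{-gt/5}\qquad\text{and}\qquad \mathcal L_t-\mathcal L^*\le\frac{Cr^3\ell^2}{p^3}\cdot\frac{(\lambda+\sigma_1)^2}{\lambda t}.$$

Appendix A.3 gives the proof. For example, suppose that $\sigma_r>\sigma_{r+1}$, that $\lambda$ is comparable to $\sigma_1$, and that $p$ is fixed. With the largest step allowed by (1), excess loss $\epsilon\sigma_1^2$ is reached after

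$$O\!\left(r^4\,\frac{\sigma_1^2}{\sigma_r^2-\sigma_{r+1}^2}\,\log a\,\log\frac a\epsilon\right)$$

iterations. Thus the loss floor proved in [5] for a frozen factor disappears once that factor has any positive learning rate. Under (1), with probability at least $1-p$, no other initialization can achieve a lower limiting loss.

### 3.3 Wise initialization removes a logarithmic delay

A good initialization can still save time. The next theorem measures how much.

**Theorem 3.** *Fix $r$, $\lambda$, $p$, values $\sigma_1\ge\dots\ge\sigma_r>\sigma_{r+1}\ge0$, and $0<\epsilon<\frac12(\sigma_r^2-\sigma_{r+1}^2)$. Let $M$ be $a\times a$, with all remaining singular values equal to $\sigma_{r+1}$. Assume (1) with $\varepsilon=1$, and let $T=\inf\{t:\mathcal L_t-\mathcal L^*\le\epsilon\}$. There is a constant $C'$, independent of $a$, such that for all large $a$:*

1. *From Gaussian or orthogonal initialization, $\big|T-\frac{\log a}{2g}\big|\le C'$ with probability at least $1-p$.*
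2. *If the columns of $A_0/\sqrt\lambda$ are the top $r$ right singular vectors of $M$, then $T\le C'$.*

Appendix A.4 gives the proof. The time $g^{-1}\log a$ implicit in Theorem 2 is therefore necessary. Theorem 3 also gives a precise form to the observation in [5] that random initialization suffers when training is short. On these targets, "short" means less than $\frac{\log a}{2g}$, up to a bounded amount.

## 4 Method: Perturbation Relative to the Gaps

Gaussian initialization perturbs the imbalance by a relative amount $\delta\approx\sqrt{r/a}$. A direct comparison of trajectories fails for two reasons. The perturbation is at least as large as the initial overlap with a singular vector. It also acts for a time $g^{-1}\log a$, which can be arbitrarily long.

We work in the singular basis and express each row of $A$ in terms of the top $r$ rows, as in analyses of randomized SVD [23]. In these coordinates the common nonlinear term drops out. Moreover, rows with the same singular value solve the same linear equation. The perturbation can therefore move row $i$ relative to row $j$ only at a rate controlled by the difference of their growth rates.

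Weighted by the size of the coordinate on which it acts, this difference integrates to $O(\log a)$ for every row that matters, whatever the spectrum. A small gap lengthens training but weakens the perturbation by the same factor. Finally, near-conservation of the imbalance keeps the coordinates well conditioned, which closes the argument.

## 5 Conclusion

In matrix factorization on wide layers, standard LoRA is a randomized subspace iteration and reaches the best low-rank approximation. Initialization changes the time this takes and leaves the limiting loss unchanged.

The exponent in the Gaussian width condition is unlikely to be optimal, and we do not claim that our constants cover practical layer sizes. Gaussian initialization with $r$ comparable to $a$ remains open, as do anisotropic inputs, nonlinear networks and adaptive optimizers.

## A Proofs of Theorems

### A.1 Notations and Lemmas

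Dividing the factors by $\sqrt\lambda$, dividing $M$ by $\lambda$, and multiplying $t$ and $\eta$ by $\lambda$ reduces to $\lambda=1$. We pass to the singular bases of $M$, which preserves the law of $G$. A row of $B$ whose target row is zero stays zero, so we may add or delete such rows. Hence we assume

$$\lambda=1,\qquad b=a,\qquad M=\operatorname{diag}(\sigma_i),\qquad\kappa=1+\sigma_1,\qquad \sigma_i^2=m_i(1+m_i).$$

Let $\mathbf a_i,\mathbf b_i$ be the rows of $A,B$, let $e_j$ be the coordinate rows, and let $|\cdot|$ be the Euclidean norm. A scalar added to a matrix means a multiple of $I$. Differential relations hold almost everywhere.

Write $\zeta_i=\mathbf a_i(0)A_{0,\mathrm{top}}^{-1}$, where "top" denotes the first $r$ rows. The analysis is deterministic under the following hypotheses, for some $R,K\ge1$ and $\delta>0$.

- **(H1)** $\|A_0^\top A_0-I\|\le\delta$ and $\eta\le\delta/(r\kappa^2)$.
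- **(H2)** $A_{0,\mathrm{top}}$ is invertible, and for $1\le k\le a-r$,
$$\sum_{i=r+1}^{r+k}|\zeta_i|^2\le K^2\Big(1+\frac kR\Big),\qquad I+\sum_{i=r+1}^{r+k}\zeta_i^\top\zeta_i\succeq\frac kRI .$$
- **(H3)** $\varepsilon_1:=\delta K^2\sqrt r\,\ell$ is at most a sufficiently small absolute constant.

**Lemma 1.** *Let $C_1$ be any large absolute constant. If $C_*$ is large enough, then under (1), with probability at least $1-p$, (H1)–(H3) hold with $\varepsilon_1\le\varepsilon/C_1$. The numbers $R,K$ depend only on $r,p$, and $K^2\le Cr^2p^{-9/4}$.*

*Proof.* For both initializations, $\zeta_i=G_iG_{\mathrm{top}}^{-1}$. We use the following bound [24]: a standard Gaussian $k\times r$ matrix $G'$ satisfies $\big||G'v|-\sqrt k\big|\le\sqrt r+u$ for all unit $v$, except with probability $2e^{-u^2/2}$.

Take $u=\sqrt{2\log(C/p)}$ and $s=\sqrt r+u$. Apply the bound to $G$ and $G_{\mathrm{top}}$. Apply it also, with $u+\sqrt k/4$ in place of $u$, to each block $G^{(k)}$ of rows $r+1,\dots,r+k$. The failure probabilities sum to at most $p/2$. Outside these events, $\|G_{\mathrm{top}}\|\le2s$, and for unit $v$,

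$$\tfrac34\sqrt k-s\le|G^{(k)}v|\le\tfrac54\sqrt k+s .$$

Hence $\frac12+|G^{(k)}G_{\mathrm{top}}^{-1}v|\ge3\sqrt k/(8s)$. Since $1+x^2\ge\frac45(\frac12+x)^2$, the second inequality of (H2) holds with $R=9s^2\le Cr\log(2/p)$.

Next we use a device from [25]. Let $\mathbf g$ be an independent standard Gaussian vector. Given $G_{\mathrm{top}}$, the Paley–Zygmund inequality gives $|G_{\mathrm{top}}^{-1}\mathbf g|\ge\frac12\|G_{\mathrm{top}}^{-1}\|_F$ with probability at least $3/16$.

The norm of a column of $G_{\mathrm{top}}^{-1}$ is the inverse distance from one row to the span of the others. By rotation invariance, $|G_{\mathrm{top}}^{-1}\mathbf g|$ is therefore distributed as $|\mathbf g|$ divided by the modulus of an independent standard normal. This exceeds $x$ with probability at most $\sqrt r/x$. So $\|G_{\mathrm{top}}^{-1}\|_F\le C\sqrt r/p$, except with probability $p/2$. As $\|G^{(k)}\|^2\le4(k+R)$, the first inequality of (H2) holds with $K^2=CRr/p^2$.

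Finally take $\delta=\varepsilon p^{9/4}/(CC_1r^{5/2}\ell)$. Then $\varepsilon_1\le\varepsilon/C_1$, and (1) gives the step condition in (H1). In the Gaussian case, (1) also gives $\|G^\top G/a-I\|\le3s/\sqrt a\le\delta$. ∎

For each index $i$, define

$$\theta=\frac\psi\varphi,\qquad\mu=\sigma\theta=\frac{\varphi'}{\varphi},\qquad h=1-\theta^2,\qquad\omega=\varphi^2-\psi^2=h\varphi^2,\qquad\nu=\frac{\omega'}{2\omega}=\frac{\theta^2}{h}.$$

The last identity uses $\omega'=2\psi^2$.

**Lemma 2.** *The functions $\theta,\mu,\nu,\omega$ are nondecreasing in $t$ and in $\sigma$. Moreover,*

$$0\le\nu\le\mu\le m,\qquad m-\mu\le me^{-(1+m)t},\qquad 0\le h-\tfrac1{1+m}\le2e^{-(1+m)t},$$

$$\int_0^\infty(m-\mu)\le1,\qquad\int_t^\infty(m-\nu)\le(2+m)e^{-(1+m)t},\qquad\frac{e^{2mt-2}}{1+m}\le\omega\le\varphi^2\le e^{2mt}.$$

*Proof.* The case $\sigma=0$ is immediate. Otherwise $\theta'=\sigma(1-\theta^2)-\theta$, so $\theta$ increases from $0$ to $m/\sigma=\sqrt{m/(1+m)}$. By comparison it also increases with $\sigma$. This gives the monotonicity claims and shows that $h$ decreases to $1/(1+m)$.

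We have $\mu'=\sigma^2-\mu-\mu^2=(m-\mu)(1+m+\mu)$, which bounds $m-\mu$. The bound on $h$ follows from $h-\frac1{1+m}=\frac m{1+m}(1-\mu^2/m^2)$. Finally, $\mu-\nu=-\frac12(\log h)'\ge0$, so $\int_t^\infty(\mu-\nu)=\frac12\log((1+m)h(t))$. The remaining claims follow by integration. ∎

We next introduce a common normalization for the rows:

$$\tau=\omega_r+\frac1R\sum_{i>r}\omega_i,\qquad\bar\nu=\frac{\tau'}{2\tau},\qquad w_i=\frac{\omega_i}\tau .$$

Then $\omega_r\le\tau\le a\omega_r$ and $0\le\bar\nu\le\nu_r$. For $j\le r<i$, put

$$\pi_j=(1+w_j)^{-1/2},\qquad n_j=-\frac{\pi_j'}{\pi_j},\qquad\gamma_j=m_j-\bar\nu-n_j,$$

$$\beta_i(t)=\int_0^t(\bar\nu-\nu_i)_+,\qquad\Delta_{ij}=(m_j-\mu_i)\,\mathbf 1\{\sigma_j>\sigma_i\}.$$

Thus $\Delta_{ij}$ bounds both $m_j-m_i$ and $\mu_j-\mu_i$. We write $\pi$ and $n$ for the $r\times r$ diagonal matrices with entries $\pi_j$ and $n_j$.

**Lemma 3.** *Assume (H2). For $j\le r<i$, the following hold, with all sums over $i>r$.*

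- *(a) $0\le n_j\le\mu_j$, $\gamma_j\ge0$, and $\Delta_{ij}\le n_j+\gamma_j+\beta_i'$.*
- *(b) $\int_t^\infty\gamma_j\le(2+m_j)e^{-(1+m_j)t}+\frac12\log(1+1/w_j(t))$. In particular $\int_1^\infty\gamma_j\le2\ell$.*
- *(c) $w_i\le ae^{-2\beta_i}$.*
- *(d) $\sum w_i|\zeta_i|^2\le K^2$, $\ \sum|\zeta_i|^2\le aK^2$, $\ \sum(\sup_tw_i)|\zeta_i|^2\le CK^2\ell$, and $\sum w_i\zeta_i^\top\zeta_i\succeq(1-2w_r)I$.*

*Proof.* Since $w_j'=2(\nu_j-\bar\nu)w_j\ge0$,

$$n_j=(\nu_j-\bar\nu)\frac{w_j}{1+w_j},\qquad\gamma_j=(m_j-\nu_j)+\frac{w_j'}{2w_j(1+w_j)} .$$

Also $\Delta_{ij}\le m_j-\nu_i=n_j+\gamma_j+\bar\nu-\nu_i$. This proves (a). Part (b) follows from Lemma 2 and $w_j\ge1/a$.

For (c), first note that $\int_0^t(\bar\nu-\nu_i)\le\frac12\log(1/w_i(t))$. Next, $\bar\nu$ is a weighted mean of $\nu_r,\dots,\nu_a$. Dropping nonpositive terms and decreasing the denominator gives

$$(\nu_i-\bar\nu)_+\le\frac{\sum_{l\ge i}\omega_l(\nu_i-\nu_l)}{\sum_{l\ge i}\omega_l}=-\frac12\Big(\log\sum_{l\ge i}\frac{\omega_l}{\omega_i}\Big)' .$$

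The right side integrates to at most $\frac12\log a$. Adding the two bounds proves (c).

For (d), let $(u_i)_{i>r}$ be nonnegative and nonincreasing. Summation by parts in (H2) gives

$$\sum u_i|\zeta_i|^2\le K^2\Big(u_{r+1}+\frac1R\sum u_i\Big),\qquad\sum u_i\zeta_i^\top\zeta_i\succeq\Big(\frac1R\sum u_i-u_{r+1}\Big)I .$$

Apply this with $u_i=w_i$, with $u_i=1$, and with $u_i=\min(1,R/(i-r))\ge\sup_t w_i$. ∎

The next lemma puts gradient descent and gradient flow in one form. Let

$$D=A^\top A-B^\top B,\qquad \mathbf d_i=\sigma_i\mathbf b_i-\mu_i\mathbf a_i,$$

so that $\mathbf d_i(0)=0$.

**Lemma 4.** *Assume (H1) with $\delta$ below a small absolute constant. Then $\|D-I\|\le2\delta$ for all $t$, and*

$$\mathcal L'\le-\tfrac12\max\big(\|\nabla\mathcal L\|_F^2,\ \|A'\|_F^2+\|B'\|_F^2\big).$$

*There are $r\times r$ matrices $P(t)$ and $U_k(t,\sigma),V_k(t,\sigma)$, $k=1,2$, such that*

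$$\begin{aligned}\mathbf a_i'&=\mathbf a_i(\mu_i-P)+\mathbf d_i+\mathbf a_iU_1(\sigma_i)+\mathbf d_iV_1(\sigma_i),\\ \mathbf d_i'&=-\mathbf d_i(1+\mu_i+P)+\mathbf a_iU_2(\sigma_i)+\mathbf d_iV_2(\sigma_i).\end{aligned}\tag{3}$$

*They satisfy $\|U_1\|,\|V_1\|,\|V_2\|\le C\delta$ and $\|U_2(\sigma_i)\|\le C\delta m_i$. For $j\le r<i$, the values of each $U_k,V_k$ at $\sigma_i$ and $\sigma_j$ differ by at most $C\delta\Delta_{ij}$.*

*Proof.* Put $\bar\kappa=\sqrt r\kappa$, so that $\eta\le\delta/\bar\kappa^2$. Suppose that $\mathcal L\le\mathcal L_0$ and $\|D-I\|\le2\delta$ at some time. Then

$$\|X\|_F^2\le2\langle X,M\rangle\le2\sqrt r\sigma_1\|X\|_F,\qquad\|B^\top B\|_F^2\le\operatorname{tr}(B^\top BA^\top A)=\|X\|_F^2 .$$

Hence $\|A\|^2,\|B\|^2,\|X-M\|\le C\bar\kappa$. For the flow, $D$ is constant and $\mathcal L$ decreases, so these bounds always hold.

For descent we induct over steps. Let $\nabla=(\nabla_A,\nabla_B)$ be the gradient at the start of a step. Along the step, the Hessian has norm at most $C\bar\kappa$, so the gradient stays within $\frac14\|\nabla\|_F$ of $\nabla$. This gives the inequality for $\mathcal L'$. After time $s\le\eta$, the change in $D$ is $s^2(\nabla_A^\top\nabla_A-\nabla_B^\top\nabla_B)$, because the linear terms cancel. Its norm is at most $2\eta$ times the decrease in loss. The total drift is thus at most $2\eta(\mathcal L_0-\mathcal L^*)\le\eta r\sigma_1^2\le\delta$, which completes the induction.

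Let $P_0=B^\top B$ and $Q_0=A^\top A$ at the start of the step. After time $s$, the row $(\mathbf a_i,\sigma_i\mathbf b_i/\bar\kappa)$ has been multiplied on the right by $I+s\Gamma(\sigma_i^2)$, where

$$\Gamma(z)=\begin{pmatrix}-P_0&(z/\bar\kappa)I\\ \bar\kappa I&-Q_0\end{pmatrix}.$$

Its derivative is therefore its current value times $\Gamma+\Upsilon$, where $\Upsilon=-s\Gamma^2(I+s\Gamma)^{-1}$. For $0\le z\le\sigma_1^2$ we have $\|\Upsilon\|\le C\delta$ and $\|\partial_z\Upsilon\|\le C\delta/\bar\kappa^2$. The block $\Upsilon_{12}(0)$ vanishes. For the flow, take $\Upsilon=0$ and let $P_0,Q_0$ be the current Gram matrices. Set

$$P=P_0-\Upsilon_{11}(0),\qquad V_1=\Upsilon_{21}/\bar\kappa,\qquad E_1=\Upsilon_{11}-\Upsilon_{11}(0),$$

$$E_2=\bar\kappa\Upsilon_{12},\qquad E_3=\Upsilon_{22}-\Upsilon_{11}(0)-(Q_0-P_0-I).$$

With $z=\sigma^2$, the row equations become

$$\mathbf a'=\mathbf a(E_1-P)+\sigma\mathbf b(1+V_1),\qquad(\sigma\mathbf b)'=\mathbf a(z+E_2)+\sigma\mathbf b(E_3-P-1).$$

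Using $\mu'=z-\mu-\mu^2$, we obtain (3) with

$$U_1=E_1+\mu V_1,\qquad V_2=E_3-\mu V_1,\qquad U_2=E_2-\mu E_1+\mu V_2 .$$

Each of $E_1$, $E_2/\bar\kappa$, $E_3$ and $\bar\kappa V_1$ has norm at most $C\delta$ and is $C\delta/\bar\kappa^2$-Lipschitz in $z$. Also $E_2(0)=0$. The stated bounds now follow from $\mu\le m\le\bar\kappa$, $\ z\le m\bar\kappa$, $\ \mu_j-\mu_i\le\Delta_{ij}$ and $\sigma_j^2-\sigma_i^2\le2\bar\kappa\Delta_{ij}$. For the term $\mu V_2$, note that the difference for $V_2$ is at most $C\delta\Delta_{ij}/\bar\kappa$. ∎

### A.2 Proof for Theorem 1

By Lemma 1, it suffices to show that (H1)–(H3) imply $\|X_t-\bar X_t\|\le C\varepsilon_1\sigma_1$ for all $t$.

**Step 1: coordinates.** Let $N$ be the $r\times r$ matrix with rows $N_j=\sqrt\tau\,\mathbf a_j/(\varphi_j\pi_j)$. We work on an interval starting at $0$ on which

$$\|N\|\le3,\qquad\|N^{-1}\|\le3K .\tag{4}$$

Step 4 shows that this interval is $[0,\infty)$. The conjugates $\hat U_k=NU_kN^{-1}$ and $\hat V_k=NV_kN^{-1}$ satisfy the bounds of Lemma 4 with $C\delta$ replaced by $\rho:=9CK\delta$. By (H3), $\rho\sqrt r\,\ell K\le C\varepsilon_1$ is small.

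For every $i$, define

$$x_i=\frac{\sqrt\tau}{\varphi_i}\mathbf a_iN^{-1},\qquad y_i=\frac{\sqrt\tau}{\varphi_i}\mathbf d_iN^{-1}.$$

Then $x_i(0)=\zeta_i\pi(0)$ and $y_i(0)=0$. For $j\le r$ we have $x_j=\pi_je_j$. Let $Y$ and $F$ be the $r\times r$ matrices with rows

$$Y_j=y_j/\pi_j,\qquad F_j=Y_j+e_j\hat U_1(\sigma_j)+Y_j\hat V_1(\sigma_j).$$

By (3), $N'=(\bar\nu+n+F)N-NP$. When we differentiate $x_i$ and $y_i$, both $P$ and $\bar\nu$ cancel:

$$\begin{aligned}x_i'&=-x_i(n+F)+y_i+x_i\hat U_1(\sigma_i)+y_i\hat V_1(\sigma_i),\\ y_i'&=-y_i(n+F+1+2\mu_i)+x_i\hat U_2(\sigma_i)+y_i\hat V_2(\sigma_i),\\ Y_j'&=-Y_j(n+F+1+2\mu_j-n_j)+e_j\hat U_2(\sigma_j)+Y_j\hat V_2(\sigma_j).\end{aligned}\tag{5}$$

**Step 2: the rows $y_i$ are small.** As long as $\max_j|Y_j|\le7\rho$, we have $|F_j|\le9\rho$ and $\|F\|+\rho\le\frac12$. Since $n\succeq0$ and $n_j\le\mu_j$, (5) gives

$$|Y_j|'\le-(\tfrac12+\mu_j)|Y_j|+\rho m_j,\qquad|y_i|'\le-(\tfrac12+\mu_i)|y_i|+\rho m_i|x_i| .$$

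Lemma 2 gives $\int_s^t\mu\ge m(t-s)-1$. Integrating, we obtain

$$|Y_j|\le6\rho,\qquad|y_i|\le\frac{6\rho\,m_i}{1+m_i}\,x_i^*,\tag{6}$$

where $x_i^*=\pi_i(t)$ for $i\le r$ and $x_i^*=\sup_{s\le t}|x_i(s)|$ for $i>r$. By continuity, (6) holds on the whole interval.

**Step 3: the rows $i>r$.** Write $x_{ij}$ for the entries of $x_i$, and put

$$\xi_i=y_i-x_iY,\qquad S_i=\sum_{j\le r}\Delta_{ij}|x_{ij}| .$$

For $k=1,2$, let

$$f_k=\xi_i\hat V_k(\sigma_i)+\sum_{j\le r}x_{ij}\Big[e_j\big(\hat U_k(\sigma_i)-\hat U_k(\sigma_j)\big)+Y_j\big(\hat V_k(\sigma_i)-\hat V_k(\sigma_j)\big)\Big].$$

Then $|f_k|\le\rho|\xi_i|+2\rho S_i$. Set $v_i=\xi_i+f_1$. Substituting $y_i=\xi_i+x_iY$ into (5) gives

$$x_i'=-x_in+v_i,$$

$$\xi_i'=-\xi_i(n+F+1+2\mu_i)+2\sum_{j\le r}(\mu_j-\mu_i)x_{ij}Y_j-v_iY+f_2 .$$

In the second equation, the terms $\pm x_inY$ coming from $x_i'Y$ and $x_iY'$ have cancelled. Since $\|Y\|,\|F\|\le9\sqrt r\rho$, it follows that

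$$|v_i|\le2|\xi_i|+2\rho S_i,\qquad|\xi_i|'\le-(\tfrac12+2\mu_i)|\xi_i|+C\rho S_i .\tag{7}$$

Define the nondecreasing functions

$$I_i(t)=\int_0^t|v_i|,\qquad J_i=\sqrt r\,(|\zeta_i|+I_i).$$

The matrix $n$ is diagonal and nonnegative, and $\zeta_i\pi$ solves $x'=-xn$. Working coordinate by coordinate gives

$$|x_i-\zeta_i\pi|\le I_i,\qquad\sum_j\sup_{s\le t}|x_{ij}(s)|\le J_i,\qquad\sum_j\int_0^tn_j|x_{ij}|\le J_i .\tag{8}$$

By (6) and the first line of (5), we also have the crude bound

$$|\xi_i|+|v_i|\le C\rho J_i .\tag{9}$$

For $t\ge1$, Lemma 3(a,b) and (8) give

$$\int_1^tS_i\le3\ell J_i(t)+\int_0^tJ_i\,d\beta_i .\tag{10}$$

Use (9) on $[0,1]$. After time $1$ use (7), which gives $\int_1^t|\xi_i|\le2|\xi_i(1)|+C\rho\int_1^tS_i$. Together with (10), this yields for all $t$

$$I_i(t)\le C\rho\,\ell J_i(t)+C\rho\int_0^tJ_i\,d\beta_i .$$

Multiply by $\sqrt r$, absorb the first term using (H3), and apply Grönwall's inequality. With $q=C\sqrt r\rho$, which satisfies $q\ell\le\frac18$, we get

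$$J_i\le2\sqrt r\,|\zeta_i|e^{q\beta_i},\qquad I_i\le Cq(\ell+\beta_i)e^{q\beta_i}|\zeta_i| .\tag{11}$$

If $\beta_i\le2\ell$, then $w_iI_i^2\le Cq^2\ell^2w_i|\zeta_i|^2$. If $\beta_i>2\ell$, Lemma 3(c) gives

$$w_iI_i^2\le Cq^2ae^{-\beta_i}|\zeta_i|^2\le Cq^2|\zeta_i|^2/a .$$

Summing with Lemma 3(d),

$$\sum_{i>r}w_iI_i^2\le Cq^2\ell^2K^2\le C\varepsilon_1^2 .\tag{12}$$

**Step 4: the coordinates stay well conditioned.** Let $Z$ and $\bar Z$ be the $a\times r$ matrices with rows $\sqrt{w_i}\,x_i$ and $\sqrt{w_i}\,\zeta_i\pi$. Their top rows agree, so (8) and (12) give $\|Z-\bar Z\|\le C\varepsilon_1$.

We have $\bar Z^\top\bar Z=\pi W\pi$, where

$$W=\operatorname{diag}(w_j)_{j\le r}+\sum_{i>r}w_i\zeta_i^\top\zeta_i .$$

Clearly $W\succeq w_rI$, and Lemma 3(d) gives $W\succeq\pi^{-2}-2w_rI$. Hence $3W\succeq\pi^{-2}$. With the first bound of Lemma 3(d), this gives

$$\tfrac13I\preceq\bar Z^\top\bar Z\preceq2K^2I .$$

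Let $H=\operatorname{diag}(h_i)$, $\Theta=\operatorname{diag}(\theta_i)$ and $O=H^{1/2}A=ZN$. Since $\mathbf b_i=\theta_i\mathbf a_i+\mathbf d_i/\sigma_i$, we can write

$$B=\Theta A+H^{1/2}EN,\qquad\text{where } E \text{ has rows }\ \frac{\sqrt{w_i}\,y_i}{\sigma_ih_i}.$$

Rows with $\sigma_i=0$ are taken to be zero. Put $\theta_*=\sqrt{m_1/(1+m_1)}$. By (6) and $h_i\ge1/(1+m_i)$, row $i$ of $E$ has norm at most $6\rho\theta_*\sqrt{w_i}\,x_i^*$. For $i>r$ we have $x_i^*\le|\zeta_i|+I_i$. Therefore

$$\|EN\|\le C\rho\theta_*(\sqrt r+K)\le C\theta_*\varepsilon_1 .$$

Expanding the imbalance gives

$$D=O^\top O-O^\top\Theta EN-(EN)^\top\Theta O-(EN)^\top HEN .$$

Thus $\|O^\top O-I\|\le C\varepsilon_1(1+\|O\|)$, which implies

$$\|O^\top O-I\|\le C\varepsilon_1 .\tag{13}$$

Consequently

$$\|N\|\le\frac{\|O\|}{\sigma_{\min}(Z)}\le2,\qquad\|N^{-1}\|\le\frac{\|Z\|}{\sigma_{\min}(O)}\le2K .$$

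At $t=0$ these two bounds hold without assuming (4), because $Z=\bar Z$ and $O=A_0$. They strictly improve (4). By continuity, (4)–(13) hold for all $t\ge0$.

**Step 5: conclusion.** Let $\bar\Pi$ be the orthogonal projector onto the range of $\bar Z$. This is also the range of $\operatorname{diag}(\omega_i)^{1/2}A_0$. By (2),

$$\bar X=\Theta H^{-1/2}\bar\Pi H^{-1/2},\qquad\text{while}\qquad X=\big(\Theta H^{-1/2}O+H^{1/2}EN\big)O^\top H^{-1/2}.$$

From (13) and $\|O-\bar ZN\|\le C\varepsilon_1$ we get $\|OO^\top-\bar\Pi\|\le C\varepsilon_1$. Lemma 2 gives $\|\Theta H^{-1/2}\|\le\sqrt{m_1}$ and $\|H^{-1/2}\|\le\sqrt{1+m_1}$. Since $\theta_*\le\sqrt{m_1}$,

$$\|X-\bar X\|\le C\varepsilon_1\sqrt{m_1(1+m_1)}=C\varepsilon_1\sigma_1 .\qquad∎$$

### A.3 Proof for Theorem 2

Assume (H1)–(H3). Let $\Pi$ be the orthogonal projector onto the range of $A$, and put

$$\mathcal E=\tfrac12\|M(I-\Pi)\|_F^2-\mathcal L^*\ge0 .$$

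Then $\mathcal L-\mathcal L^*=\mathcal E+\frac12\|X-M\Pi\|_F^2$. Since $\nabla_B\mathcal L=(X-M\Pi)A$ and $A^\top A\succeq D$, Lemma 4 gives

$$\mathcal L'\le-\sigma_{\min}(A)^2\,(\mathcal L-\mathcal L^*-\mathcal E),\qquad\sigma_{\min}(A)^2\ge\tfrac12 .\tag{14}$$

**A bound on $\mathcal E$.** Write $\mathbf a_i=\sum_{j\le r}\chi_{ij}\mathbf a_j$. Then $\Pi_{ii}=\sum_j\chi_{ij}\Pi_{ij}$. The columns of $\chi$ lie in the range of $A$, so $1-\Pi_{jj}=\sum_{i>r}\chi_{ij}\Pi_{ij}$ for $j\le r$. Hence

$$2\mathcal E=\sum_{j\le r<i}(\sigma_j^2-\sigma_i^2)\chi_{ij}\Pi_{ij}.$$

Now use $|\Pi_{ij}|\le2|\mathbf a_i||\mathbf a_j|$ and $\sigma_j^2-\sigma_i^2\le2\kappa\Delta_{ij}$, together with

$$\mathbf a_i=\frac{\varphi_i}{\sqrt\tau}x_iN,\qquad\chi_{ij}\mathbf a_j=\frac{\varphi_i}{\sqrt\tau}x_{ij}N_j,\qquad\frac{\varphi_i^2}\tau=\frac{w_i}{h_i}\le\kappa w_i .$$

This gives

$$\mathcal E\le C\kappa^2\sum_{i>r}w_iJ_iS_i,\qquad\text{where}\quad S_i\le m_1J_i\le\sigma_1^2J_i .\tag{15}$$

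**The gap-free rate.** Fix $i>r$. Split $[1,\infty)$ into the intervals on which $k\ell\le\beta_i<(k+1)\ell$, for $k\ge0$. By (10) and (11), the integral of $J_iS_i$ over the $k$-th interval is at most $Cr\ell(k+1)e^{k/4}|\zeta_i|^2$. For $k\ge1$, Lemma 3(c) gives $w_i\le e^{-2(k-1)}/a$ on that interval. Therefore

$$\int_1^\infty w_iJ_iS_i\le Cr\ell\Big(\sup_tw_i+\frac1a\Big)|\zeta_i|^2 .$$

By (15) and Lemma 3(d), $\int_1^\infty\mathcal E\le C\kappa^2rK^2\ell^2$. Integrating (14) and using that the loss decreases,

$$t(\mathcal L_t-\mathcal L^*)\le\int_0^\infty(\mathcal L-\mathcal L^*)\le3(\mathcal L_0-\mathcal L^*)+\int_1^\infty\mathcal E\le C\kappa^2rK^2\ell^2 .$$

Inserting the bound on $K$ and restoring $\lambda$ gives the second rate.

**The exponential rate.** Put $\Lambda=3a\kappa K$ and $t_0=C_2g^{-1}\log\Lambda$, where $C_2$ is a large absolute constant. There are two kinds of rows $i>r$.

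*Rows with $\sigma_i<\sigma_r$.* Lemma 2 gives $w_i\le\omega_i/\omega_r\le e^2\kappa e^{-2gt}$. By (11) and Lemma 3(c), $J_i^2\le4r|\zeta_i|^2(a/w_i)^{1/2}$. Thus

$$\sum_{\sigma_i<\sigma_r}w_iJ_i^2\le\Lambda^Ce^{-gt}.\tag{16}$$

*Rows with $\sigma_i=\sigma_r$.* Here $\beta_i=0$, so $J_i\le2\sqrt r|\zeta_i|$. Only the indices in $\mathcal J=\{j:\sigma_j>\sigma_r\}$ contribute to $S_i$. For these, $\Delta_{ij}\ge g$, $\ n_j\ge\Delta_{ij}-\gamma_j$, and $1/w_j\le e^2a\kappa e^{-2gt}$. Lemma 3(b) then gives $\sum_{j\in\mathcal J}\int_{t_0}^\infty\gamma_j\le1$. Consider

$$\mathcal V=\sum_{j\in\mathcal J}|x_{ij}|+\frac{8\sqrt r}{1+m_r}|\xi_i| .$$

For $t\ge t_0$ we have $\mu_i\ge m_r/2$. So (7) gives

$$\mathcal V'\le\Big(\sum_{j\in\mathcal J}\gamma_j\Big)\mathcal V-\tfrac12S_i-2\sqrt r|\xi_i|\le\Big(\sum_{j\in\mathcal J}\gamma_j-\frac g4\Big)\mathcal V .$$

By (8) and (9), $\mathcal V(t_0)\le C\sqrt r|\zeta_i|$. Hence

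$$S_i\le m_1\mathcal V\le C\sigma_1^2\sqrt r\,|\zeta_i|\,e^{-g(t-t_0)/4}.$$

Combining the two kinds of rows in (15) yields $\mathcal E\le\sigma_1^2\Lambda^Ce^{-gt/4}$ for $t\ge t_0$.

It remains to improve the bound on $\sigma_{\min}(A)$. For $t\ge t_0$, (16) shows that the rows of $O$ with $\sigma_i<\sigma_r$ have total squared norm at most $\frac14$. All other rows have $h_i\le h_r\le2/(1+m_r)$. By (13), $h_rA^\top A\succeq\frac12I$. So

$$\sigma_{\min}(A)^2\ge(1+m_r)/4\ge g/4 .$$

Integrating (14) from $t_0$ gives $\mathcal L_t-\mathcal L^*\le\sigma_1^2\Lambda^Ce^{-gt/5}$. For $t\le t_0$, the same bound follows from $\mathcal L_t-\mathcal L^*\le r\sigma_1^2/2$. Since $\Lambda\le(3a\kappa/p)^C$, this is the first rate.

**Convergence of the factors.** By Lemma 4 and Cauchy–Schwarz, the path length over $[k,k+1]$ is at most $\sqrt{2(\mathcal L_k-\mathcal L^*)}$. This is summable, so the factors converge. Their limit has loss $\mathcal L^*$. ∎

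### A.4 Proof for Theorem 3

Work on the event of Lemma 1. Let $C'$ denote constants independent of $a$, and put $t_1=\frac{\log a}{2g}$. Recall that $R$ and $K$ do not depend on $a$.

**Lower bound.** The tail of the spectrum is flat and $\operatorname{tr}\Pi=r$. Hence

$$2\mathcal E=\sum_{j\le r}(\sigma_j^2-\sigma_{r+1}^2)(1-\Pi_{jj})\ge(\sigma_r^2-\sigma_{r+1}^2)(1-\Pi_{rr}).$$

By $\|N\|\le2$ and Lemma 2,

$$\Pi_{rr}\le2|\mathbf a_r|^2\le\frac{8\varphi_r^2}\tau\le\frac{8R\varphi_r^2}{(a-r)\omega_{r+1}}\le C'e^{2g(t-t_1)} .$$

So $\mathcal L_t-\mathcal L^*\ge\mathcal E>\epsilon$ whenever $t\le t_1-C'$.

**Upper bound.** All the weights $w_i$ with $i>r$ equal one number $w\le C'e^{-2gt}$. By (11), (15) and Lemma 3(c,d),

$$\mathcal E\le C'aw\,(a/w)^q=C'a^{2q}(aw)^{1-q}\le C'e^{-g(t-t_1)}\qquad(t\ge t_1).$$

The last step uses $q\ell\le\frac18$. Integrate (14) from $t_1$, where the excess loss is at most $r\sigma_1^2/2$. This gives $T\le t_1+C'$.

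**Wise initialization.** The rows $i>r$ of both factors start at zero and stay zero. Lemma 4 applies, so $A$ keeps rank $r$ and $\mathcal E=0$. Inequality (14) uses only Lemma 4, and it gives $\mathcal L_t-\mathcal L^*\le\frac12r\sigma_1^2e^{-t/2}$. Hence $T\le C'$. ∎
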